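# Intrinsic Geometry Determines the Network: Isometric and Conformal Rigidity of Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric similarity analysis (MSA) compares neural networks through the Riemannian metrics that their hidden layers induce on an input manifold. It presumes that this intrinsic geometry identifies the computation. For general smooth maps it does not: a manifold of high codimension can be bent in infinitely many ways, and MSA also ignores local scale. We prove that finite tanh networks lack this freedom. On an algebraic input manifold of dimension at least two, networks of arbitrary depths, widths and weights are at MSA distance zero exactly when the compared layers consist of the same neurons. Our main theorem dispenses with the common input space. If a patch of the neural manifold of a network in general position is isometric, through any map, to a patch from any other network, then the second network contains the first, layer by layer. In dimension three or more, a conformal map suffices. We also show that *i)* MSA controls extrinsic similarity at fixed network size, *ii)* the metric identifies the neurons of recurrent networks, and *iii)* Fisher–Rao geometry determines a softmax classifier up to statistical equivalence and replication.

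## 1 Introduction

Comparing hidden representations is a standard way to ask whether two networks solve a task in the same manner. Centred kernel alignment (CKA) and Procrustes analysis use the positions of the activations in state space [2, 3]. Cayco-Gajic and Pellegrino [1] proposed to use the *intrinsic* geometry of the activation manifold instead. They proved that their measure, MSA, is a pseudodistance, and found that it separates models which extrinsic measures confuse. They left open how intrinsic geometry relates to a network's outputs.

The first question about such a measure is what a perfect score implies. Classical geometry suggests that it implies very little. A sheet can be rolled without changing its metric, and every metric is induced by many unrelated embeddings [4]. Local rigidity criteria such as Allendoerfer's [5] require the codimension to be smaller than the dimension, whereas a neural manifold may be a surface in a space of hundreds of neurons. MSA retains even less than the metric, since it sees only angles.

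**We show that neural manifolds are nevertheless rigid.** They can be bent, but the bent manifold is no longer produced by a finite tanh network.

The main results are:

1. ***Rigidity under MSA.*** On a shared input manifold, the angles on any open patch determine the individual neurons of the layer. This holds for all weights (Theorem 2.2).
2. ***Rigidity without a correspondence.*** For weights in general position, a patch of the neural manifold determines the whole network even when it is given only as an abstract Riemannian manifold. The competing network and its algebraic input manifold are arbitrary (Theorem 2.4).

Three applications follow:

- ***Deep networks.*** Small MSA distance forces high CKA, and finitely many points suffice to test for distance zero.
- ***Recurrent networks.*** The metric determines the neurons for any acyclic wiring, including unrolled dynamics.
- ***Statistical manifolds.*** We classify the pairs of softmax classifiers whose Fisher–Rao metrics are at MSA distance zero.

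### Related work

**Identifying networks from their outputs.** The input–output map of a tanh network determines its weights up to symmetry. Sussmann proved this for one hidden layer [6], Fefferman for generic deep networks [7], and Vlačić and Bölcskei for all networks without redundant units [8]. Grohs and Trödler added stability and finite sampling [9]. For ReLU and softplus networks, Yamins and Nayebi derive the alignment of single neurons from affine alignment of activations [10]. All these results start from function values on a common input space. We borrow the use of complex poles from [7–9], but start from a metric, known only up to local scale or up to diffeomorphism. We know of no earlier identification theorem from such data.

**Riemannian geometry of representations.** Zavatone-Veth et al. [11] observed that the metric of a shallow network has totally symmetric first derivatives. Our proof of Theorem 2.2 reduces deep networks to this situation. Syrota et al. [12] show that equivalent latent variable models share their metric structure, which is the opposite implication to ours. Theiss et al. [13] show that networks computing the same function can have different hidden geometries, so our hypothesis does not follow from functional equivalence.

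**Rigidity and transcendence.** The closest classical analogue is Calabi's theorem that holomorphic isometric immersions into complex Euclidean space are rigid in every codimension [14]. Transcendence of algebraic functions is also used in that subject [15]. Calabi's argument needs a Kähler potential and has no counterpart for general real immersions. We use Ax's differential-algebraic method [16], including the construction of derivations that Kirby also employs [17].

## 2 Theoretical framework

**Neural network model.** An input chart is an analytic immersion $\psi:U\to\mathbb R^{n_0}$, with $U\subset\mathbb R^m$ open and connected. We assume that it is *algebraic*: each component satisfies a nonzero polynomial equation over $\mathbb R(x_1,\dots,x_m)$. Planes, spheres, tori and bilinear interpolations have such charts. A network of depth $L\ge1$ is given by

$$h^0=\psi,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell\in\mathbb R^{n_\ell},\qquad h^\ell=\tanh z^\ell\qquad(1\le\ell\le L).$$

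Its *neurons* are the functions $h^\ell_i$ on $U$, and its representation is $\varphi=h^L$. Tildes denote a second network, whose depth and widths may differ. Logistic networks reduce to this model by affine changes.

**The pullback metric and MSA.** The representation induces the metric

$$G=D\varphi^\top D\varphi=\sum_i(dh_i^L)^2=\sum_i\operatorname{sech}^4(z_i^L)\,(dz_i^L)^2 .$$

For positive definite $G,\tilde G$, the spectral ratio of [1] is $d_{\rm SR}=1-\sqrt{\lambda_{\min}/\lambda_{\max}}$, formed from their generalised eigenvalues. Its average over the input manifold is $d_{\rm MSA}$. Hence $d_{\rm MSA}=0$ exactly when $\tilde G=\Omega G$ for some positive function $\Omega$.

**Definition 2.1 (Equivalent networks).** Two representations have the *same neurons* if there is $c>0$ such that, for every nonconstant function $u$,

$$\#\{j:\tilde\varphi_j=\pm u\}=c\,\#\{i:\varphi_i=\pm u\}.$$

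Two networks have the *same weights* if $L=\tilde L$ and there are signed permutation matrices $\Pi_\ell$ with

$$\tilde z^1=\Pi_1z^1,\qquad \tilde W^\ell=\Pi_\ell W^\ell\Pi_{\ell-1}^{-1},\qquad \tilde b^\ell=\Pi_\ell b^\ell\quad(\ell\ge2).$$

A network is *reduced* if the neurons of each layer are nonconstant and distinct up to sign, and no $W^\ell$ with $\ell\ge2$ has a zero column.

Layers with the same neurons differ only by signs, order, uniform duplication and constant units. In particular, every affine readout of one is an affine readout of the other.

**Rigidity on a shared input manifold.** These trivial changes are the only ones that MSA misses.

**Theorem 2.2 (MSA determines the neurons).** *Let two networks share an algebraic input chart, and suppose that each metric has rank at least two somewhere. The following are equivalent:*

1. *$G$ and $\tilde G$ are pointwise proportional on some nonempty open set.*
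2. *$\varphi$ and $\tilde\varphi$ have the same neurons.*
3. *For some $c>0$, $\|\tilde\varphi(x)-\tilde\varphi(x')\|^2=c\|\varphi(x)-\varphi(x')\|^2$ for all $x,x'\in U$.*

*If these hold and both networks are reduced, then they have the same weights.* [Proof: App. A2]

Thus the conformal factor is always constant. Although MSA never measures the volume element, distance zero forces the two volume elements to agree up to one constant.

**Rigidity without a correspondence.** Theorem 2.2 uses the shared input to decide which points to compare. A fully intrinsic statement must allow an unknown map between the manifolds. Some condition on the weights is then necessary: if each neuron depends on a single coordinate, the metric is flat at every width.

**Definition 2.3 (General position).** A network is in *general position* if $n_1,\dots,n_L\ge m+1$ and:

- Every $m\times m$ minor of $Dz^1$ is nonzero somewhere. No nonzero rational vector is everywhere tangent, or everywhere normal, to $z^1(U)$.
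- For $\ell\ge2$, any $m$ rows and any $m+1$ columns of $W^\ell$ are linearly independent, and all its rows are linearly independent over $\mathbb Q$.

Tangency is required only where $z^1$ is an immersion. For a given chart and widths above $m$, these conditions exclude only a subset of a countable union of proper algebraic sets of weights. They therefore hold for almost all weights, and for all biases.

A *patch* is a connected open set on which the representation is an immersion.

**Theorem 2.4 (Neural manifolds are rigid).** *Let $\varphi$ be a network in general position. Let $\tilde\varphi$ be any network on any algebraic input chart of the same dimension $m$. Suppose that a smooth diffeomorphism $f$ between two patches satisfies $f^*\tilde G=\Omega G$, and that either*

- *(a) $m\ge2$ and $\Omega$ is a positive constant, or*
- *(b) $m\ge3$, $n_L\ge m+2$, and $\Omega$ is any positive function.*

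*Then $\varphi$ and $\tilde\varphi\circ f$ have the same neurons. Moreover $\tilde L\ge L$, and for $0\le k<L$ every neuron $h_i^{L-k}$ equals $\pm\tilde h_j^{\tilde L-k}\circ f$ for some $j$.*

*If $\tilde\varphi$ is also in general position, then $\varphi$ and $\tilde\varphi\circ f$ have the same weights. If in addition both input charts are affine, then $f$ is affine.* [Proof: App. A3]

| Information retained | Shared input, all weights | Unknown correspondence, general position |
|---|---|---|
| Lengths, up to one constant | $m\ge1$ (Prop. 3.2) | $m\ge2$ (Thm. 2.4a) |
| Angles only, as in MSA | $m\ge2$ (Thm. 2.2) | $m\ge3$ (Thm. 2.4b) |

**Table 1: Dimensions in which geometry determines the neurons.**

**Sharpness.** Each threshold in Table 1 is optimal, since all curves are locally isometric and all surfaces are locally conformal. A last layer of width $m$ has a flat metric, so $n_L\ge m+1$ is needed. Algebraic inputs cannot be replaced by arbitrary analytic ones. Indeed, for any rotation $Q$, a single tanh layer applied to $\tilde\psi=\operatorname{artanh}(Q\varphi/\sqrt{n_L})$ has metric $G/n_L$.

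**Idea of the proofs.** The exponentials inside a network satisfy no unexpected algebraic relations, so an identity between networks survives suitable shifts of the biases. For Theorem 2.2, these shifts let us replace the last preactivations by their linearisations. Both metrics then become Hessians, and proportional Hessians have a constant ratio.

For Theorem 2.4, suppose that some preactivation of $\varphi$ were not computable by a tanh network in the second chart. Then the isometry would survive an infinitesimal change of the biases of $\varphi$, with the second network held fixed. We exclude such deformations by driving $m$ neurons towards their complex poles. There the metric is an explicit small perturbation of a flat one, and its curvature detects the change.

## 3 Applications

### 3.1 Intrinsic and extrinsic similarity in deep networks

In practice MSA is estimated from samples and is never exactly zero. Theorem 2.2 extends in both directions.

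**Corollary 3.1 (Stability and sampling).** *Let $m\ge2$, and fix a shared input chart and two architectures with $N$ parameters in total.*

1. *Compute MSA and linear CKA on a closed ball $B\subset U$, with a positive continuous density. Let $\Theta$ be a compact set of parameters for which both networks are immersions on $B$. There are $C,\alpha>0$ such that $1-\mathrm{CKA}\le C\,d_{\rm MSA}^{\,\alpha}$ on $\Theta$.*
2. *For almost every choice of $N+1$ points, the following holds for all parameters at once: if the metrics are positive definite and $d_{\rm SR}=0$ at these points, then the layers have the same neurons.*
3. *The implication in 2 also holds almost surely for a random smooth, possibly non-algebraic, chart whose values and Jacobians at the $N+1$ points have a joint density.* [Proof: App. A4]

The constants in part 1 must depend on the family of networks. Following the rolled-plane example of [1], compare the identity map with $(k^{-1}\cos kx_a,\ k^{-1}\sin kx_a)_{a\le m}$. Both have the Euclidean metric, while their CKA tends to zero as $k\to\infty$. Each is a $C^1$ limit of maps $\varepsilon^{-1}\tanh(\varepsilon z^2)$, by universal approximation of derivatives [18]. Intrinsic and extrinsic similarity can therefore separate along a sequence of networks, although their zero sets coincide at every finite size.

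### 3.2 Recurrent networks

When the scale factor is constant, no layered structure is needed.

**Proposition 3.2 (Arbitrary wiring).** *Let $\varphi,\tilde\varphi$ be finite lists of neurons from tanh networks on arbitrary acyclic graphs, with a shared algebraic input of dimension $m\ge1$. If $\tilde G=cG$ on a nonempty open set for a constant $c>0$, then they have the same neurons.* [Proof: App. A1]

This covers skip connections. It also covers the firing rates, at any fixed time, of the recurrent model in [1] after Euler or Heun discretisation.

### 3.3 Statistical manifolds

A *softmax classifier* draws a label $c$ with probability $p_c\propto e^{z_c}$, where $z$ is an affine function of $h^L$ and $L\ge0$. Its Fisher–Rao metric on the input manifold is

$$\mathcal I=\sum_cp_c\,dz_c^2-\Big(\sum_cp_c\,dz_c\Big)^2.$$

Two statistical experiments are *equivalent* if each can be simulated from the other by a Markov kernel that does not depend on the input. Equivalent experiments have the same Fisher–Rao metric [19]. The converse fails for general models, because rotating the vector $(\sqrt{p_c})_c$ preserves the metric. For networks it holds.

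**Theorem 3.3 (Information geometry determines the experiment).** *Let two softmax classifiers, with any numbers of classes, share an algebraic input chart. Suppose that each Fisher–Rao metric has rank at least two somewhere. The metrics are pointwise proportional on a nonempty open set if and only if, for some integers $k,\tilde k\ge1$, observing $k$ independent labels from the first classifier is equivalent to observing $\tilde k$ from the second. In that case $k\mathcal I=\tilde k\tilde{\mathcal I}$. If the metrics are equal, one may take $k=\tilde k=1$.* [Proof: App. A2]

Tojo and Yoshino [20] show that open exponential families are determined, up to equivalence, by their Hessian structure, that is, by the metric together with a flat connection. Here the families are curved and only the angles are given.

## 4 Discussion

**Summary.** For tanh networks, intrinsic geometry identifies the computation down to single neurons. For weights in general position it does so without any knowledge of which inputs correspond. The hidden metric determines the available readouts, and the Fisher–Rao metric determines the output as a statistical experiment.

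**Limitations.** The proofs use the exponential structure of tanh. The local statements fail for ReLU networks, which are flat on each linear region. The hidden-layer results concern neurons with the Euclidean inner product, and do not cover linear projections of a layer. We do not know whether Theorem 2.4(b) holds at width $m+1$. The constants in Corollary 3.1 are not explicit, and we give no reconstruction algorithm.

**Future work.** Natural next steps are a stable form of Theorem 2.4, bounds on $C$ and $\alpha$ in terms of network size, and extensions to residual streams and other smooth activations.

# Appendix

## A1 Transcendence of neurons

Fix a connected open set $U$ with analytic coordinates $x$ and partial derivatives $\partial_a$. Let $F$ be the fraction field of the complex-valued real-analytic functions on $U$. Its field of constants is $\mathbb C$. A point is *generic* if it avoids a given countable union of zero sets of nonzero analytic functions.

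Let $K_0\subset F$ consist of the elements algebraic over $\mathbb C(x)$. Put $V_{-1}=\mathbb R$, let $V_0$ be the real-valued analytic functions in $K_0$, and for $q\ge1$ define

$$V_q=V_{q-1}+\operatorname{span}_{\mathbb R}\tanh(V_{q-1}),\qquad K_q=K_{q-1}(e^z:z\in V_{q-1}).$$

Each $K_q$ contains $V_q$ and is closed under the $\partial_a$. Write $V=\bigcup V_q$ and $K=\bigcup K_q$. The *level* of $z\in V$ is the least $q$ with $z\in V_q$. In a network, $z_i^\ell\in V_{\ell-1}$ and $h_i^\ell\in V_\ell$.

Let $\mathbf d$ be the Kähler differential of $F$ over $\mathbb C$, so that $\mathbb C$-derivations of $F$ correspond to $F$-linear forms on differentials. For real analytic $z$, put $\eta(z)=\mathbf de^z/e^z-\mathbf dz$. The map $\eta$ is $\mathbb Q$-linear and kills constants. The following lemma and its proof are essentially due to Ax [16].

**Lemma A1.**

- *(a) If $z_1,\dots,z_r$ are $\mathbb Q$-independent modulo constants, then $\mathbf dx_1,\dots,\mathbf dx_m,\eta(z_1),\dots,\eta(z_r)$ are $F$-independent.*
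- *(b) The $F$-span of $\mathbf dK_q$ is spanned by the $\mathbf dx_a$ and $\eta(V_{q-1})$.*
- *(c) If $z_1,\dots,z_r\in V_q$ are $\mathbb Q$-independent modulo $V_{q-1}$, then the $e^{z_j}$ are algebraically independent over $K_q$.*

*Proof.* (a) Each $\eta(z)$ vanishes on every $\partial_a$, so a linear relation cannot involve the $\mathbf dx_a$. Take a relation $\sum c_j\eta(z_j)=0$ of minimal support, with one coefficient equal to $1$. The Lie derivative $u\,\mathbf dw\mapsto(\partial_au)\,\mathbf dw+u\,\mathbf d(\partial_aw)$ kills each $\eta(z_j)$. Minimality then forces $c_j\in\mathbb C$.

Write $c_j=\sum_ln_{jl}\gamma_l$, with integers $n_{jl}$ and $\mathbb Q$-independent $\gamma_l\in\mathbb C$. With $u_l=\exp\sum_jn_{jl}z_j$, the relation becomes $\sum_l\gamma_l\,\mathbf du_l/u_l=\mathbf dw$ for some $w\in F$. By [21, Prop. 4], such a relation with $\mathbb Q$-independent constants forces every $u_l$ to be algebraic over $\mathbb C$, hence constant. So all $n_{jl}$ vanish, a contradiction.

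(b) Induct on $q$, using $\mathbf de^z/e^z=\eta(z)+\mathbf dz$.

(c) By (a) and (b), the $\mathbf de^{z_j}$ are independent modulo the span of $\mathbf dK_q$. Differentiating an algebraic relation of minimal degree would contradict this. ∎

A *$q$-shift* is a $\mathbb Q$-linear map $\beta:V_q\to\mathbb R$ that vanishes on $V_{q-1}$.

**Lemma A2 (Bias shifts).** *Let $z_1,\dots,z_n\in V_q$. A polynomial identity in $e^{z_1},\dots,e^{z_n}$ with coefficients in $K_q$ remains true when each $e^{z_i}$ is replaced by $e^{z_i+\beta(z_i)}$, for any $q$-shift $\beta$.*

*Proof.* Write $z_i=a_i\cdot\zeta+u_i$, with $a_i\in\mathbb Z^r$, $u_i\in V_{q-1}$, and $\zeta_1,\dots,\zeta_r\in V_q$ independent over $\mathbb Q$ modulo $V_{q-1}$. Since $e^{u_i}\in K_q$, Lemma A1(c) makes the identity a formal Laurent identity in the $e^{\zeta_j}$. Replace $e^{\zeta_j}$ by $e^{\beta(\zeta_j)}e^{\zeta_j}$. ∎

We apply this to rational identities by clearing denominators, which will be positive on the real domain. We also use an elementary fact.

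**Private pole.** *If the pairs $(a_i,c_i)\in\mathbb R^2$ are distinct up to sign and $|a_j|>0$ is maximal, then $s_0=(\mathrm i\pi/2-c_j)/a_j$ is a zero of $\cosh(a_is+c_i)$ only for $i=j$.*

Indeed, at a zero the imaginary part $\pi a_i/(2a_j)$ is an odd multiple of $\pi/2$, so $a_i=\pm a_j$. The real part then gives $c_i=\pm c_j$ with the same sign.

Part (a) of the next lemma extends the linear independence underlying [8].

**Lemma A3.**

- *(a) Let $z_1,\dots,z_n\in V$ be nonconstant and distinct up to sign, with maximal level $q$, and let $\mu_i\in\mathbb R\setminus\{0\}$. Then $\sum\mu_i\tanh z_i$ has level exactly $q+1$, and $\sum\mu_i(d\tanh z_i)^2\ne0$. In particular, the $\tanh z_i$ are linearly independent modulo $V_0$.*
- *(b) In a network, every nonconstant affine function of $h^\ell$ has level exactly $\ell$.*

*Proof.* (a) Choose a $q$-shift $\beta$ that does not kill all $z_i$. If the first sum lay in $V_q$, Lemma A2 would make $\sum\mu_i\tanh(z_i+s\beta(z_i))$ independent of $s$. If the second vanished, so would $\sum\mu_i\operatorname{sech}^4(z_i+s\beta(z_i))\,dz_i^2$. Fix a generic point and continue to complex $s$. A private pole contradicts either identity.

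(b) This is clear for $\ell=0$. For the induction step, discard constant neurons, merge those equal up to sign, and apply (a). ∎

*Proof of Proposition 3.2.* All preactivations lie in $V$, and $\tilde G=cG$ on $U$ by analyticity. Group the terms of $\tilde G-cG$ by neuron up to sign. By Lemma A3(a), every coefficient vanishes. ∎

## A2 Rigidity on a shared input manifold

**Lemma A4.** *Let $H,\tilde H$ be Hessians of smooth functions on $\mathbb R^m$, both positive semidefinite and of rank at least two everywhere. If they are pointwise proportional, their ratio is constant.*

*Proof.* The ratio $\Omega=\operatorname{tr}\tilde H/\operatorname{tr}H$ is smooth. Symmetry of third derivatives gives $(\partial_a\Omega)H_{bc}=(\partial_b\Omega)H_{ac}$. Wherever $\nabla\Omega\ne0$, every column of $H$ would be parallel to $\nabla\Omega$. ∎

### A2.1 Hidden layers

*Proof of Theorem 2.2.* The implications $2\Rightarrow3\Rightarrow1$ are immediate, so assume 1. Proportionality means $G\wedge\tilde G=0$, with the matrices regarded as vectors. By analyticity this holds on all of $U$.

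Suppose $L\ge\tilde L$, and put $q=L-1$. Let $\Lambda$ be the rational span of the last preactivations of $\varphi$, together with those of $\tilde\varphi$ if $\tilde L=L$. Lemma A3(b), applied if necessary to the two networks placed side by side, shows that $\Lambda\cap V_{q-1}$ contains only constants.

Fix a generic point $x_0$. For each $\xi\in\mathbb R^m$, the map $z\mapsto\nabla z(x_0)\cdot\xi$ on $\Lambda$ therefore extends to a $q$-shift. Lemma A2 gives $H(\xi)\wedge\tilde H(\xi)=0$, where

$$H(\xi)=\sum_i\operatorname{sech}^4\big(z_i^L(x_0)+\theta_i\cdot\xi\big)\,\theta_i\theta_i^\top,\qquad\theta_i=\nabla z_i^L(x_0).$$

The matrix $\tilde H$ is given by the same formula if $\tilde L=L$, and is the constant $\tilde G(x_0)$ otherwise. Both are Hessians in $\xi$, with ranks independent of $\xi$ and at least two. By Lemma A4, $\tilde H=cH$ for a constant $c>0$. Since $H$ tends to zero along generic rays, $\tilde H$ is not constant. Hence $\tilde L=L$.

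List the nonconstant last preactivations of both networks, up to sign, as $z_1,\dots,z_n$. Let $\mu_i,\tilde\mu_i$ be their multiplicities and $\theta_i$ their gradients at $x_0$. Then

$$\sum_i(\tilde\mu_i-c\mu_i)\operatorname{sech}^4\big(z_i(x_0)+\theta_i\cdot\xi\big)\,\theta_i\theta_i^\top=0 .$$

By genericity, the $\theta_i$ are nonzero and the $z_i(x_0)$ are distinct up to sign. Restrict to a line $\xi=s\xi_0$ with all $\theta_i\cdot\xi_0\ne0$. If any coefficient were nonzero, one of the surviving terms would have a private pole. So $\tilde\mu_i=c\mu_i$, which is 2.

If both networks are reduced, all multiplicities equal one, and $\tilde z^L=\Pi_Lz^L$ for a signed permutation $\Pi_L$. Suppose $\tilde z^\ell=\Pi_\ell z^\ell$ with $\ell\ge2$, so that

$$\tilde W^\ell\tilde h^{\ell-1}+\tilde b^\ell=\Pi_\ell(W^\ell h^{\ell-1}+b^\ell).$$

No column vanishes. The linear independence in Lemma A3(a) therefore matches the neurons of layer $\ell-1$ up to sign, along with their coefficients and the biases. Induction gives the same weights. ∎

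### A2.2 Fisher–Rao metrics

*Proof of Theorem 3.3.* Fisher information is additive over independent samples and invariant under equivalence. This proves one direction.

Conversely, assume proportionality and $L\ge\tilde L$. Apply the same linearisation to the logits, with $q=L$. It gives

$$H(\xi)=\nabla^2\log Z(\xi),\qquad Z(\xi)=\sum_ce^{z_c(x_0)+\nabla z_c(x_0)\cdot\xi}.$$

The rank of $H$ is again independent of $\xi$, so $\tilde H=\Omega H$ for a constant $\Omega>0$. If $\tilde L<L$, then $H$ is a nonzero constant, which is impossible because $\nabla\log Z$ is bounded. Thus $\tilde L=L$, and $\log\tilde Z-\Omega\log Z$ is affine.

On a generic line, $Z$ is an exponential sum with at least two frequencies. By Hadamard's factorisation theorem it has a complex zero. Comparing residues of the logarithmic derivatives there shows that $\Omega$ is rational. Write $\Omega=k/\tilde k$ in lowest terms. Then $\tilde Z^{\tilde k}=Ce^{\gamma\cdot\xi}Z^k$ for some $C>0$ and $\gamma\in\mathbb R^m$.

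Write the logits of both classifiers as $z_c=a_c\cdot\zeta+b_c$, with $a_c\in\mathbb Z^r$ and common functions $\zeta_1,\dots,\zeta_r$ that are $\mathbb Q$-independent modulo constants. Put $P(t)=\sum_ce^{b_c}t^{a_c}$, and define $\tilde P$ likewise. For generic $x_0$, the map $a\mapsto a^\top D\zeta(x_0)$ is injective on $\mathbb Z^r$. Comparing frequencies therefore gives

$$\tilde P^{\tilde k}=C'\,t^{a_*}P^k\qquad\text{for some }C'>0,\ a_*\in\mathbb Z^r.$$

For $k$ independent labels $c_1,\dots,c_k$, the statistic $S=\sum_ia_{c_i}$ is sufficient. Its law is

$$\Pr\nolimits_x(S=a)=\big([t^a]P^k\big)\,e^{a\cdot\zeta(x)}\big/P(e^{\zeta(x)})^k ,$$

where $[t^a]$ extracts a coefficient. Hence $\tilde S$ and $S+a_*$ have the same law for every $x$. To simulate the second sample, compute $S+a_*$ and draw from the conditional law given $\tilde S$, which does not depend on $x$. The reverse simulation is symmetric. ∎

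## A3 Rigidity without a correspondence

### A3.1 General position

Write $J^\ell=Dz^\ell$ and $\Delta_\ell=\operatorname{diag}(1-(h_i^\ell)^2)$, so that $J^\ell=W^\ell\Delta_{\ell-1}J^{\ell-1}$. For an index set $S$, let $\Delta_\ell^S$ be the product of the corresponding diagonal entries.

**Lemma A5.** *In general position, the neurons of layer $\ell$ are algebraically independent over $K_{\ell-1}$, and no $m\times m$ minor of $J^\ell$ vanishes identically.*

*Proof.* For $\ell=1$, the absence of a rational normal vector says that the $z_i^1$ are $\mathbb Q$-independent modulo constants. Apply Lemma A1(c).

For $\ell\ge2$, a nonzero rational combination of the $z_i^\ell$ is an affine function of $h^{\ell-1}$ with nonzero linear part. By induction it lies outside $K_{\ell-2}$, so Lemma A1(c) applies again. Finally, the Cauchy–Binet formula gives

$$\det J_I^\ell=\sum_{|S|=m}\det W^\ell_{I,S}\;\Delta_{\ell-1}^S\,\det J_S^{\ell-1}.$$

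This is a nonzero polynomial over $K_{\ell-2}$ in algebraically independent elements. ∎

### A3.2 Curvature detects the biases

Let $z,v$ be analytic maps into $\mathbb R^n$, defined near $x_0\in\mathbb R^m$. For $b\in\mathbb C^n$ such that $h_i=\tanh(z_i+b_i)$ is finite at $x_0$, set

$$G_b=\sum_i(1-h_i^2)^2dz_i^2,\qquad \dot G_b=\sum_i(1-h_i^2)^2\big(2\,dz_i\,dv_i-4h_iv_i\,dz_i^2\big).\tag{A1}$$

Thus $\dot G_b$ is the variation of $G_b$ when $z$ moves in the direction $v$. Consider the linear map

$$M_k(c,X,\omega)=j^k_{x_0}\big(c\,\dot G_b+\mathcal L_XG_b+\omega G_b\big).$$

Here $j^k$ is the $k$-jet, $\mathcal L$ is the Lie derivative, $c$ is a scalar, $X$ is a $(k+1)$-jet of a vector field, and $\omega$ is a $k$-jet of a function. In case (a) we assume $m\ge2$ and impose $\omega=0$. In case (b) we assume $m\ge3$ and $n\ge m+2$.

**Proposition A6 (Infinitesimal rigidity).** *Suppose that any $m$ of the $dz_i(x_0)$ are independent and that $v(x_0)\notin\operatorname{im}Dz(x_0)$. Then $M_k$ is injective for some $k$ and $b$.*

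*Proof.* **Normalisation.** Injectivity is unaffected by changing coordinates, rescaling both tensors by a constant, or adding a tangent field $Dz\,X'$ to $v$. So we may assume that $x_a=z_a-z_a(x_0)$ and $v_a\equiv0$ for $a\le m$. Then $v_j(0)\ne0$ for some $j>m$. The vectors $\theta_j=\nabla z_j(0)$, $j>m$, have no zero entries and are pairwise nonproportional.

For $j>m$, choose real $b_j$ with $h_j(0)=w_j\in(-1,1)$. At the origin, these neurons contribute to $G_b$ and $\dot G_b$ the matrices

$$A=\sum_{j>m}(1-w_j^2)^2\theta_j\theta_j^\top,\qquad B=\sum_{j>m}(1-w_j^2)^2\big(\theta_j\nabla v_j^\top+\nabla v_j\theta_j^\top-4w_jv_j\theta_j\theta_j^\top\big).$$

Let $A^\circ,B^\circ$ be their off-diagonal parts. We can fix $w$ so that all $A_{ab}\ne0$ and

$$B^\circ\ne0\ \text{ in case (a)},\qquad B^\circ\wedge A^\circ\ne0\ \text{ in case (b)}.\tag{A2}$$

Indeed, each of these is a nonzero polynomial in $w$. This is clear for $A_{ab}$. If $v_j(0)\ne0$, the coefficient of $w_j^5$ in $B^\circ$ is $-4v_j(0)(\theta_j\theta_j^\top)^\circ\ne0$. In case (b), take another index $l>m$. The coefficient of $w_j^5w_l^4$ in $B^\circ\wedge A^\circ$ is $-4v_j(0)(\theta_j\theta_j^\top)^\circ\wedge(\theta_l\theta_l^\top)^\circ$. It is nonzero because, for $m\ge3$, the off-diagonal products of a vector without zero entries determine the ratios of its entries.

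**Approaching the poles.** For $a\le m$, choose complex $b_a$ so that $h_a=\coth(x_a+\operatorname{artanh}\varepsilon)$, with $\varepsilon>0$ small. All tensors remain real. Use the coordinates $u_a=\varepsilon h_a$, in which the base point is $\mathbf 1=(1,\dots,1)$. Then

$$x_a=\operatorname{artanh}(\varepsilon/u_a)-\operatorname{artanh}\varepsilon=\varepsilon(1/u_a-1)+O(\varepsilon^3).$$

Put $g_0=\sum_adu_a^2$ and $P_A=\sum_{a,b}A_{ab}\,d(1/u_a)\,d(1/u_b)$. We obtain

$$\varepsilon^2G_b=g_0+\varepsilon^4P_A+O(\varepsilon^5),\qquad\varepsilon^2\dot G_b=\varepsilon^4P_B+O(\varepsilon^5),$$

with remainders analytic near $(u,\varepsilon)=(\mathbf 1,0)$. So $\varepsilon^2M_k=M^0+\varepsilon^4M^1+O(\varepsilon^5)$, where

$$M^0(c,X,\omega)=j^k(\mathcal L_Xg_0+\omega g_0),\qquad M^1(c,X,\omega)=j^k(cP_B+\mathcal L_XP_A+\omega P_A).$$

Suppose that $M_k$ has a kernel for every small $\varepsilon$. A subsequential limit $(c,X,\omega)\ne0$ of unit kernel vectors satisfies

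$$M^0(c,X,\omega)=0,\qquad M^1(c,X,\omega)\in\operatorname{im}M^0.\tag{A3}$$

Represent the jets by polynomials. Then $\mathcal L_Xg_0+\omega g_0$ has degree at most $k$, so it vanishes identically. Thus $X$ is a Euclidean Killing field in case (a), and a conformal Killing field in case (b). By their classical description,

$$X=\alpha+Su+\rho u+2(\gamma\cdot u)u-|u|^2\gamma,\qquad S^\top=-S,\tag{A4}$$

with $\rho=0$ and $\gamma=0$ in case (a). Since $X$ determines $\omega$, we have $(c,X)\ne0$.

**Passing to curvature.** Let $\mathcal C(g)$ be the Riemann tensor in case (a). In case (b), let it be the $(1,3)$ Weyl tensor if $m\ge4$, and the $(0,3)$ Cotton tensor if $m=3$. Naturality, together with conformal invariance in case (b), gives

$$D\mathcal C_g(\mathcal L_Yg+\omega'g)=\mathcal L_Y\mathcal C(g)$$

for every vector field $Y$ and admissible $\omega'$. Taking $g=g_0$ shows that $\mathcal C'=D\mathcal C_{g_0}$ annihilates every $\mathcal L_Yg_0+\omega'g_0$. Taking $g=g_0+tP_A$ and differentiating at $t=0$ gives

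$$\mathcal C'(\mathcal L_XP_A+\omega P_A)=\mathcal L_XT_A,\qquad T_A:=\mathcal C'(P_A).$$

The operator $\mathcal C'$ has order at most three. By (A3), the $(k-3)$-jet of $cT_B+\mathcal L_XT_A$ at $\mathbf 1$ therefore vanishes. As $c$ and the field (A4) vary, these analytic tensors lie in a finite-dimensional space that does not depend on $k$. So if $k$ was chosen large enough,

$$cT_B+\mathcal L_XT_A=0.\tag{A5}$$

**Computing the curvature.** If $A=pp^\top$, then $g_0+tP_A$ is the metric of the graph of $\sqrt t\sum_ap_a/u_a$, whose Hessian is diagonal. By the Gauss equation and linearity in $A$, the only nonzero components of the linearised Riemann tensor, up to its symmetries, are

$$R_{abab}=\kappa_{ab}=4A_{ab}\,u_a^{-3}u_b^{-3}\qquad(a\ne b).$$

The Weyl components are constant linear combinations of the $\kappa_{ab}$. The coefficient of $\kappa_{ab}$ in the $abab$ component is

$$1-\frac2{m-2}+\frac2{(m-1)(m-2)}=\frac{m-3}{m-1},$$

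which is nonzero for $m\ge4$. For $m=3$ and distinct indices $a,b,r$, the Schouten tensor is diagonal, with $aa$ entry $\frac12(\kappa_{ab}+\kappa_{ar}-\kappa_{br})$. Up to sign, the nonzero Cotton components are therefore

$$\tfrac12\partial_b(\kappa_{ab}-\kappa_{br})=-6u_b^{-4}\big(A_{ab}u_a^{-3}-A_{br}u_r^{-3}\big).$$

In every case, $T_A$ is a Laurent polynomial that depends linearly and injectively on $A^\circ$. Its pole along $u_a=0$ has order at most $\nu$, where $\nu=4$ for the Cotton tensor and $\nu=3$ otherwise. For our matrix $A$, the order is exactly $\nu$.

**Conclusion.** In (A5), only the term $X^a\partial_aT_A$ can have a pole of order $\nu+1$ along $u_a=0$. So $X^a$ vanishes on that hyperplane, for every $a$. In (A4) this forces $\alpha=0$, $S=0$ and $\gamma=0$.

Hence $X=\rho u$, $\omega=-2\rho$ and $\mathcal L_XP_A=-2\rho P_A$. Equation (A5) becomes $T_{cB-4\rho A}=0$, that is, $cB^\circ=4\rho A^\circ$. By (A2), $c=\rho=0$, a contradiction. ∎

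### A3.3 Proof of Theorem 2.4

**Step 0: $f$ is analytic.** Write $\Omega=e^{2\sigma}$. The transformation rule for Christoffel symbols expresses $\partial^2f$ as an analytic function of $(x,f,\partial f,\partial\sigma)$. In case (a), $\sigma$ is constant. In case (b), the transformation rule for the Schouten tensor expresses $\partial^2\sigma$ analytically in the same quantities. Along rays from any point, $(f,\partial f,\partial\sigma)$ thus solves an analytic ordinary differential equation with the direction as a parameter. Hence $f$ is analytic.

Take $U$ to be the first patch, and pull the second network back by $f$ without changing notation. Then $U$ carries two analytic coordinate systems, $x$ and $y=f(x)$. Appendix A1 gives the spaces $V_q,K_q$ for $x$ and $\tilde V_q,\tilde K_q$ for $y$, all inside the same field $F$. Below, $\partial_a=\partial/\partial x_a$.

Steps 1 and 2 show that **every preactivation of $\varphi$ lies in $\tilde V$.** Suppose otherwise.

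**Step 1: the isometry deforms.** Choose a $\mathbb Q$-linear map $\beta$ from the real analytic functions to $\mathbb Q$ that kills $\tilde V$, such that the vectors $\beta^\ell=\beta(z^\ell)\in\mathbb Q^{n_\ell}$ are not all zero. By Lemma A1(a), there is a $\mathbb C$-derivation $\delta_0$ of $F$ with $\delta_0y=0$ and

$$\delta_0e^z=e^z\big(\delta_0z+\beta(z)\big)\quad\text{for all real analytic }z.$$

By Lemma A1(b), $\delta_0$ kills $\tilde K$.

The derivation $\delta=\delta_0-\sum_a(\delta_0x_a)\partial_a$ obeys the same rule on exponentials and kills $K_0$. The commutator $[\delta,\partial_a]$ kills $K_0$, and kills $e^z$ whenever it kills $z$. So $\delta$ commutes with the $\partial_a$ on $K$.

Put $v^\ell=\delta z^\ell+\beta^\ell$. Then $\delta h^\ell=\Delta_\ell v^\ell$, and

$$v^1=\beta^1,\qquad v^\ell=W^\ell\Delta_{\ell-1}v^{\ell-1}+\beta^\ell.\tag{A6}$$

Thus $v^\ell$ is real analytic with entries in $K_{\ell-1}$. Moreover, $\delta G$ is the tensor $\dot G=\dot G_0$ of (A1), for $z=z^L$ and $v=v^L$.

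Let $\tau:F\to F[[\xi]]$ be the Taylor homomorphism $\tau u=\sum_\alpha(\partial^\alpha u)\,\xi^\alpha/\alpha!$, and let $\tilde\tau$ be its analogue in the coordinates $y$. Derivations of $F$ act on these series coefficientwise. The chain rule gives $\tau u=(\tilde\tau u)\circ Y$, where $Y=\tau y-y$ has invertible linear part.

For $u\in\tilde K$, the derivation $\delta_0$ kills every coefficient of $\tilde\tau u$. Also, $\partial_a$ acts on $\tau u$ as $\partial/\partial\xi_a$. Therefore

$$\delta(\tau u)=X(\tau u)\quad\text{for all }u\in\tilde K,\qquad X=(D_\xi Y)^{-1}\delta_0Y-\delta_0x,$$

where $X$ is a formal vector field in $\xi$. Applying this to the neurons of $\tilde\varphi$ gives $\delta(\tau\tilde G)=\mathcal L_X\tau\tilde G$. On the other hand, $\delta(\tau G)=\tau\dot G$, because $\delta$ commutes with derivatives on $K$. Substituting $\tilde G=\Omega G$ yields

$$\tau\dot G-\mathcal L_X\tau G+\omega\,\tau G=0,\qquad\omega=\frac{\delta(\tau\Omega)-X(\tau\Omega)}{\tau\Omega}.$$

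In case (a), $\omega=0$.

So for every $k$, the matrix of $M_k$ at $b=0$, regarded as a function of the base point, has a nonzero kernel over $F$. Its entries are polynomials in $h^L$, with analytic coefficients in $K_{L-1}$. By Lemma A5, its minors of full column size vanish as polynomials in $h^L$. Changing $b$ changes only the values substituted for $h^L$. Hence $M_k$ fails to be injective for every $k$, every $b$ and every base point.

By Proposition A6 and Lemma A5, $v^L\in\operatorname{im}J^L$ at generic points.

**Step 2: the deformation is trivial.** Suppose that $v^\ell\in\operatorname{im}J^\ell$ generically, with $\ell\ge2$. The exterior product of the $m$ columns of $J^\ell$ with $v^\ell$ then vanishes. Let $W_S$ be the exterior product of the columns of $W^\ell$ indexed by $S$. Expanding with (A6) gives

$$0=\sum_{|S|=m+1}\Delta_{\ell-1}^S\det[J^{\ell-1},v^{\ell-1}]_S\;W_S+\sum_{|S|=m}\Delta_{\ell-1}^S\det J^{\ell-1}_S\;W_S\wedge\beta^\ell .$$

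The determinants lie in $K_{\ell-2}$. By Lemma A5, each term vanishes separately.

In the first sum $W_S\ne0$, so $v^{\ell-1}\in\operatorname{im}J^{\ell-1}$ generically. The second sum shows that $\beta^\ell$ lies in the span of every $m$ columns of $W^\ell$. There are $m+1$ independent columns, so $\beta^\ell=0$.

Descending to $\ell=1$, we find that the rational vector $\beta^1$ is tangent to $z^1(U)$, so it vanishes too. This contradicts the choice of $\beta$. Hence all preactivations of $\varphi$ lie in $\tilde V$.

**Step 3: the last preactivations are proportional.** Write $z_1,\dots,z_n$ and $\tilde z_j$ for the last preactivations of the two networks, and let $q$ be their maximal level in $\tilde V$. Let $\zeta$ be any one of them of level $q$. Choose a rational-valued $q$-shift $\beta$ with $\beta(\zeta)=1$. By Lemma A2, the shifted metric

$$G(s)=\sum_i\operatorname{sech}^4\big(z_i+s\beta(z_i)\big)\,dz_i^2$$

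remains proportional to its counterpart $\tilde G(s)$. In case (a), the ratio remains the constant $\Omega$.

At a generic point, consider $s_0=\mathrm i\pi/2-\zeta$. The term with preactivation $z$ can be singular at $s_0$ only if $z=\beta(z)\zeta$ identically and $\beta(z)\ne0$. Each singular term has leading part $\beta(z)^{-2}(s-s_0)^{-4}d\zeta^2$, and these parts cannot cancel. So the metric to which $\zeta$ belongs has a pole with leading coefficient of rank one. If the other metric is regular at $s_0$, we are in case (b), and its value at $s_0$ has rank at most one.

If $q>\tilde L-1$, then $\zeta$ is some $z_i$, while $\tilde G(s)=\tilde G$ is regular and has rank $m$. This is impossible. So $q=\tilde L-1$, and by Lemma A3(b) we may take $\zeta$ to be any nonconstant $\tilde z_j$.

Suppose that no $z_i$ is a multiple of this $\zeta$. Then we are in case (b), and

$$\operatorname{rank}\sum_i\lambda_i\nabla z_i\nabla z_i^\top\le1\le m-2,\qquad\lambda_i=\operatorname{sech}^4\big(z_i+s_0\beta(z_i)\big)\in F,$$

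with gradients taken in $x$. The polynomial $R(t)=\det\sum_it_i\nabla z_i\nabla z_i^\top$ over $K_{L-1}$ therefore vanishes at $\lambda$, together with its gradient. It is nonzero and has degree at most one in each variable, so it is squarefree. Its singular locus thus has dimension at most $n-2$, and $\lambda$ has transcendence degree at most $n-2$ over $K_{L-1}$.

However, each $e^{z_i}$ is algebraic over $\mathbb C(\lambda_i,e^\zeta)$, because $\beta(z_i)$ is rational. By Lemma A5, the transcendence degree of $\lambda$ is at least $n-1$. This contradiction shows that every nonconstant $\tilde z_j$ is a multiple of some $z_i$.

**Step 4: conclusion.** By Step 3, $\tilde\varphi$ is the tanh of an affine function of $h^{L-1}$. It is therefore the representation of a network on the *first* input chart. By Theorem 2.2, $\varphi$ and $\tilde\varphi$ have the same neurons.

Suppose that every $z_i^\ell$ equals some $\pm\tilde z_j^k$, with $\ell\ge2$. The neurons of $h^{\ell-1}$ are nonconstant and distinct up to sign, their preactivations lie in $\tilde V$, and each occurs in some $z_i^\ell$. By linear independence modulo $\tilde V_0$ (Lemma A3), $k\ge2$ and each of them equals some $\pm\tilde h_j^{k-1}$. Induction gives $\tilde L\ge L$ and the inclusion of the layers.

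If both networks are in general position, symmetry gives $L=\tilde L$. Both are reduced, so the last paragraph of the proof of Theorem 2.2, carried out in $\tilde V$, gives the same weights. For affine charts, the first preactivations are injective affine functions of $x$ and of $y$ respectively. Their agreement up to $\Pi_1$ makes $f$ affine. ∎

## A4 Stability and sampling

*Proof of Corollary 3.1.* For parameters $\theta\in\mathbb R^N$, put

$$E(\theta,x)=\big\|(\operatorname{tr}\tilde G)\,G-(\operatorname{tr}G)\,\tilde G\big\|_F^2 .$$

This function is analytic, and vanishes exactly where the two metrics are proportional.

*Part 1.* On $\Theta\times B$, the metrics stay in a compact set of positive definite matrices. The inequalities $\lambda_{\min}\tilde G\preceq G\preceq\lambda_{\max}\tilde G$ give $E\le C_1(\lambda_{\max}-\lambda_{\min})^2\le C_2\,d_{\rm SR}$. So the average $\bar E(\theta)$ over $B$ is at most $C_2\,d_{\rm MSA}$.

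Both $\bar E$ and $1-\mathrm{CKA}$ are analytic on the open set of parameters that give immersions on $B$. By Theorem 2.2, the second vanishes wherever the first does. For such a pair of analytic functions, the Łojasiewicz inequality [22, Thm. 6.4] gives $1-\mathrm{CKA}\le C_3\bar E^{\alpha}$ on any compact subset.

*Part 2.* The finite witness theorem [23, Thm. A.2] states the following. If $E$ is analytic on $\mathbb R^N\times U$, with $U$ open and connected, then for almost every $x_1,\dots,x_{N+1}$ and all $\theta$, the equations $E(\theta,x_i)=0$ imply $E(\theta,\cdot)\equiv0$. Now apply Theorem 2.2.

*Part 3.* Apply the same theorem with $E$ regarded as a function of $\theta$ and of a point and an $m$-frame in $\mathbb R^{n_0}$. Almost surely, vanishing at the sampled frames implies vanishing at all points and frames. Since $m\ge2$, the two metrics on the full input space $\mathbb R^{n_0}$ are then pointwise proportional. They have rank at least two at the sampled points, so Theorem 2.2 applies with the identity as input chart. ∎
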